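# Normalized Maximum Likelihood Codelength for Latent Dirichlet Allocation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The normalized maximum likelihood (NML) codelength is the minimax optimal criterion for a latent variable model with completed labels. For latent Dirichlet allocation (LDA) it has been regarded as intractable, and the decomposed NML (DNML) was introduced to replace it. We determine its computational complexity. Exact evaluation is #P-hard, even for a vocabulary of two words. Nevertheless, a randomized algorithm computes it within $\varepsilon$ nats in time polynomial in $1/\varepsilon$, the corpus size, the vocabulary size and the number of topics. No assumption is made on the document lengths or on the relative sizes of these quantities. We also give a convex program that determines the codelength within a logarithmic error.

**KEYWORDS**

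Model selection; MDL; Topic models; Approximate counting

## 1 INTRODUCTION

### 1.1 Motivation

Consider $D$ documents of lengths $r=(r_1,\dots,r_D)$, containing $n$ words in all from a vocabulary of size $V\ge2$. LDA attaches one of $K$ topics to each word. Let $n_{dk}$ count the words of document $d$ in topic $k$, let $n_{kv}$ count the occurrences of word $v$ in topic $k$, and put $n_k=\sum_d n_{dk}$. The maximized likelihood of the words $x^n$ and labels $z^n$ is

$$\hat P(x^n,z^n)=\prod_{d,k}\Big(\frac{n_{dk}}{r_d}\Big)^{n_{dk}}\prod_{k,v}\Big(\frac{n_{kv}}{n_k}\Big)^{n_{kv}}.$$

The code with minimax regret [19] has length

$$\mathcal L_{\rm NML}=-\log\hat P(x^n,z^n)+\log C_{\rm LDA}(r;K,V),\qquad C_{\rm LDA}=\sum_{x^n,z^n}\hat P(x^n,z^n).$$

The normalizer $C_{\rm LDA}$ is the *latent parametric complexity* (LPC). Dynamic programming over the topic totals evaluates it in time $n^{O(K)}$, which is exponential in the quantity to be selected. Wu, Sugawara and Yamanishi [22] judged LPC intractable and proposed DNML, which normalizes words and labels separately and gives up minimax optimality. We ask whether that sacrifice is computationally necessary.

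### 1.2 Contribution of This Paper

1) *A polynomial-time algorithm for NML:* We give a fully polynomial randomized approximation scheme (FPRAS) for $C_{\rm LDA}$. It holds for all $K$, $V$ and document lengths.

2) *Hardness of exact evaluation:* We prove that computing $C_{\rm LDA}$ exactly is #P-hard. The intractability asserted in [22] thus holds for the exact value and disappears at every inverse-polynomial precision.

3) *A non-asymptotic formula:* We express $\log C_{\rm LDA}$ by a convex program, with error $O(\log nK)$ and an absolute implied constant.

### 1.3 Related Work

LPC is exactly computable in polynomial time for multinomial and naïve Bayes models [13, 14]. If the document index of each word were also encoded, LDA would become a naïve Bayes model. The difficulty comes from prescribing the $D$ lengths.

For Bayesian forests, the exponent in the running time of [15] grows with the alphabet sizes. Rissanen's expansion [17] concerns a fixed model as $n\to\infty$. Roos [18] gives consistent Monte Carlo estimates without a polynomial bound on their cost. Koivisto [12] proves hardness of choosing a structure under the NML score, which is a different problem from evaluating the normalizer. Later work on latent variable models continues to use DNML for computational reasons [6, 23].

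LPC is a weighted count of contingency tables. Following the quasi-polynomial algorithm of [2] for smooth margins, FPRASs have recently been obtained for arbitrary margins [16] and for log-concave cell weights [7, Corollary C.21]. They do not cover LPC, whose cell weight $y^y/y!$ is strictly log-convex.

Our algorithm uses sequential importance sampling [8, 11] with a maximum entropy tilt in the spirit of [1]. Such sampling is provably efficient for certain sparse binary tables [4] and can fail exponentially in general [3]. The main new step is a bound on the error from one topic that is uniform in the number and lengths of the documents. The use of the tree function is standard [13, 20].

## 2 THE NML CRITERION FOR LDA

### 2.1 LPC as a Sum over Tables

Put $w(y)=y^y/y!$ with $w(0)=1$, $B(u)=\sum_yw(y)u^y$ and $b_k(j)=[u^j]B(u)^k$. The multinomial complexity is $C_{\rm MN}(j,k)=b_k(j)/w(j)$. Write $f(m)=C_{\rm MN}(m,V)$. For $y\in\mathbb N^D$ with $|y|=\sum_dy_d$, define

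$$W(y)=f(|y|)\prod_dw(y_d),\qquad Z_k(r)=\sum_{y^1+\dots+y^k=r}\ \prod_{j=1}^kW(y^j).$$

Documents are the *rows* and topics are the *columns* of the table $(y^1,\dots,y^k)$. Summing first over the words, and then over the labels with given counts $n_{dk}$, yields

$$C_{\rm LDA}(r;K,V)=Z_K(r)\Big/\prod_dw(r_d).\tag{1}$$

### 2.2 Computational Complexity of NML

The integers $r_d$, $K$ and $V$ are given in unary, as they are when a corpus and a model are written out.

THEOREM 2.1. *A randomized algorithm computes $\log C_{\rm LDA}(r;K,V)$, and hence $\mathcal L_{\rm NML}$, within additive error $\varepsilon$ with probability at least $1-\delta$. Its running time is polynomial in $n$, $K$, $V$, $1/\varepsilon$ and $\log(1/\delta)$.*

THEOREM 2.2. *Computing the rational number $C_{\rm LDA}(r;K,2)$ is #P-hard under polynomial-time Turing reductions.*

### 2.3 Approximation Accuracy of a Convex Program

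The series $F(u)=\sum_yW(y)u^y$ converges on $[0,1/e)^D$. For $\rho\in[0,\infty)^D$ define

$$\psi(\rho)=\inf_u\log\frac{F(u)}{u^\rho}-\sum_d\inf_{u_d}\log\frac{B(u_d)}{u_d^{\rho_d}}.$$

Both minimizations are convex in $\log u$. Rows with $\rho_d=0$ may be deleted. For $\rho>0$ the minimizers exist and match means, because the exponential families have open parameter spaces. We denote them by $u^*(\rho)$ and $u(\rho_d)$.

THEOREM 2.3. *There is an absolute constant $C$ such that*

$$\Big|\log C_{\rm LDA}-\sum_d\log C_{\rm MN}(r_d,K)-K\psi(r/K)\Big|\le C\log(2nK).$$

Together with [22, Theorem 3.3], this gives, for every corpus and labeling,

$$\mathcal L_{\rm NML}-\mathcal L_{\rm DNML}=K\psi(r/K)-\sum_k\log C_{\rm MN}(n_k,V)+O(\log(2nK)).$$

## 3 COMPUTING NML FOR LDA

### 3.1 Definition of the Estimator

We use absolute constants $J,c_0,k_0$, fixed in the Appendix. Put $v(a)=a+a^2$. For a vector $\rho$, let $v_{(1)}\ge v_{(2)}\ge\cdots$ be the ordered values of $v(\rho_d)$, and set

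$$s(\rho)^2=1+\sum_{d\ge J}v_{(d)}.$$

Suppose that $k$ columns remain, with row sums $r$, and let $\rho=r/k$. For $0\le y\le r$ define

$$\beta_{k,r_d}(y_d)=\frac{w(y_d)b_{k-1}(r_d-y_d)}{b_k(r_d)},\qquad
Q_{k,r}(y)\propto f(|y|)\prod_d\beta_{k,r_d}(y_d)\Big(\frac{u_d^*(\rho)}{u(\rho_d)}\Big)^{y_d}.$$

The *admissible* columns are

$$\mathcal N_{k,r}=\Big\{y\le r:\ \sum_d\frac{v(y_d/k)}{v(\rho_d)+s(\rho)^2}\le c_0\Big\}.$$

Since $v$ is superadditive, the sum in this definition totals at most $J$ over the $k$ columns of any table. Hence at most $J/c_0$ columns are inadmissible.

For $K\le k_0$ we use dynamic programming. Otherwise we start from $r^K=r$ and proceed as follows.

1. For $k=K,\dots,k_0+1$, draw $y^k\sim Q_{k,r^k}$ and put $r^{k-1}=r^k-y^k$. If $y^k\notin\mathcal N_{k,r^k}$, return $\Omega=0$.
2. By dynamic programming, compute $Z_{k_0}(r^{k_0})$ and draw the remaining columns with probability proportional to $\prod_{j\le k_0}W(y^j)$.
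3. With $g_k=\#\{j\le k:y^j\in\mathcal N_{k,r^k}\}$, return

$$\Omega=Z_{k_0}(r^{k_0})\prod_{k>k_0}\frac{W(y^k)}{Q_{k,r^k}(y^k)}\cdot\frac{k}{g_k}.$$

### 3.2 Mean and Variance

Put $\hat Z_k(r)=e^{k\psi(r/k)}\prod_db_k(r_d)$. The following lemmas are proved in Appendix C.

LEMMA 3.1. *For $k>k_0$ and $y\sim Q_{k,r}$, let*

$$\chi=\mathbf 1\{y\in\mathcal N_{k,r}\}\frac{W(y)\hat Z_{k-1}(r-y)}{Q_{k,r}(y)\hat Z_k(r)}.$$

*Then $E\chi=1+O(1/k)$ and $E\chi^2=1+O(1/k)$, uniformly in $D$, $r$ and $V$.*

LEMMA 3.2. *For $1\le k\le k_0$, we have $|\log(Z_k(r)/\hat Z_k(r))|\le C\log(2+|r|)$.*

*Proof of Theorems 2.1 and 2.3.* The mean of $\Omega$ is the sum, over all tables, of

$$\prod_jW(y^j)\prod_{k>k_0}\frac{k\,\mathbf 1\{y^k\in\mathcal N_{k,r^k}\}}{g_k}.$$

In the second product, the factor with the smallest index $k$ averages to one over permutations of $y^1,\dots,y^k$. These permutations preserve the first product and the other factors. Removing the factors successively gives $E\Omega=Z_K(r)$.

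By telescoping,

$$\frac{\Omega}{\hat Z_K(r)}=\frac{Z_{k_0}(r^{k_0})}{\hat Z_{k_0}(r^{k_0})}\prod_{k>k_0}\chi_k\frac{k}{g_k},\qquad \frac{k}{g_k}=1+O(1/k).$$

Apply Lemma 3.2, and then apply Lemma 3.1 conditionally at each step. Since $\sum_{k\le K}1/k=O(\log 2K)$,

$$(2nK)^{-C}\le\frac{E\Omega}{\hat Z_K(r)}\le(2nK)^C,\qquad E\Omega^2\le(2nK)^C\hat Z_K(r)^2.$$

The first bound and (1) prove Theorem 2.3. Together the bounds show that $\Omega$ has polynomial relative variance. A median of $O(\log(1/\delta))$ averages, each over $(2nK)^{O(1)}/\varepsilon^2$ runs, has the accuracy required by Theorem 2.1.

It remains to bound the cost of a run. Given the tilts $u_d^*/u(\rho_d)$, we normalize and sample $Q_{k,r}$ by dynamic programming over partial sums of $y$. Approximating the tilts within relative error $1/(nK)$ preserves unbiasedness and increases $E\Omega^2$ by at most a constant factor.

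Appendix B shows that $u^*\in[c/(KV),(1-c/n)/e]^D$, and that the Hessian of $\log F$ in $\log u$ is at least $c/(K+D)$ at $u^*$. On this box the terms of $F$ of degree $m$ sum to at most $(m+1)^{V+D}(1-c/n)^m$. Thus $F$ can be evaluated by truncation, and the first three derivatives of $\log F$ are polynomially bounded. The ellipsoid method [10] therefore finds the tilts in polynomial time. □

## 4 HARDNESS OF EXACT EVALUATION

*Proof of Theorem 2.2.* We first show that a residue of LPC counts partitions of the documents into groups of equal total length.

Let $V=2$, let $p>\max(K,3)$ be prime, and put $q=p^{37}$. Suppose that $n=Kq$ and that every $r_d\equiv1\pmod p$. By inclusion–exclusion,

$$C^*=\sum_{j=1}^K(-1)^{K-j}\binom KjC_{\rm LDA}(r;j,2)$$

is the sum (1) restricted to tables with no empty column.

Row $d$ contributes the $p$-adic integer

$$\binom{r_d}{n_{d1},\dots,n_{dK}}\,r_d^{-r_d}\prod_kn_{dk}^{n_{dk}}.$$

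If the multinomial coefficient is prime to $p$, Kummer's theorem says that the entries add without carries in base $p$. All but one of them are then divisible by $p$. Hence the row factor is divisible by $p$ unless the document lies in a single topic, in which case it equals one.

A column of total $m>0$ contributes

$$f(m)=\frac{m!}{m^m}\sum_{j=0}^m\frac{m^j}{j!}.$$

This is a $p$-adic integer if $p\nmid m$. If $p\mid m$, the sum is $1$ modulo $p$, so $\operatorname{ord}_pf(m)=\operatorname{ord}_p(m!)-m\operatorname{ord}_pm$. Consequently:

- $\operatorname{ord}_pf(q)<-36q$;
- $\operatorname{ord}_pf(jq)=j\operatorname{ord}_pf(q)$ for $1\le j\le K$;
- $\operatorname{ord}_pf(m)\ge-36m$ if $q\nmid m$.

The product over columns therefore has least valuation exactly when every total equals $q$. It follows that

$$C^*/f(q)^K\equiv\#\{\text{assignments of whole documents with all topic totals }q\}\pmod p.\tag{2}$$

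We now reduce from counting bipartite perfect matchings, which is #P-hard [21], using the device of distinguished copies from [9]. Let the graph have $N$ vertices on each side, no isolated vertices, and edges numbered $1,\dots,K$. Create the following $Kp$ items.

- For each left vertex $i$, take $\deg i$ items $(1,0,i,0,b,0,0)$. One distinguished copy has $b=1$, and the others have $b=0$.
- For each right vertex $j$, take $\deg j$ items $(0,1,0,j,b,0,0)$. One distinguished copy has $b=0$, and the others have $b=1$.
- For each edge $l=(i,j)$, take one item $(0,0,N-i,N-j,0,(p-3)(K-l),(p-3)(K^2-l^2))$ and $p-3$ fillers $(0,0,0,0,0,l,l^2)$.

Read the vectors as integers in base $p^5$. No sum of items produces a carry. Let $M<p^{35}$ encode $(1,1,N,N,1,(p-3)K,(p-3)K^2)$, and add $p^{36}-1-M$ to each edge item. An item of value $a$ becomes a document of length $pa+1$. The total length is $Kq$.

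In an assignment counted by (2), each topic receives a positive multiple of $p$ documents, hence exactly $p$. It receives at most one edge item, hence exactly one, say $l$. The first five coordinates force one copy of each endpoint of $l$, both distinguished or both ordinary. The last two force the filler indices to have mean $l$ and variance zero.

The count in (2) is therefore $K!\prod_i(\deg i-1)!$ times the number of perfect matchings, where $i$ ranges over all vertices. The prefactor is prime to $p$. Taking $N$ primes of polynomial size and applying the Chinese remainder theorem recovers the number of matchings. □

## 5 DISCUSSION

The two complexity results are compatible because (2) uses digits of LPC far beyond inverse-polynomial precision. Those digits have no practical bearing on model selection. Among polynomially many candidates $(K,z^n)$, Theorem 2.1 selects, with high probability, one whose NML codelength is within $2\varepsilon$ of the best.

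We have not optimized or made explicit the degree of the polynomial, and we do not claim that the algorithm competes with the linear running time of DNML. As with DNML, finding good labels $z^n$ is a separate problem. The proof uses the factorization of the weight over topics, so it does not cover the relational models of [22].

## 6 CONCLUSION

The NML codelength of LDA is hard to evaluate exactly, but it can be computed to any inverse-polynomial precision in randomized polynomial time. This holds for every number of topics and every collection of document lengths. A deterministic approximation scheme and an extension to mixed membership block models are left for future work.

## APPENDIX

The constants in $\lesssim$, $\asymp$, $c$ and $C$ never depend on $k,D,r,V$. They may depend on auxiliary constants already chosen. We write $\Delta$ for the forward difference.

### A One-Dimensional Estimates

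Let $\nu_\mu$ be the law proportional to $w(y)u^y$ with mean $\mu$, so that $u=u(\mu)$. In terms of the tree function $T=ue^T$, we have $B=1/(1-T)$ and $\mu=T/(1-T)^2$. The variance is

$$\gamma(\mu)=\tfrac12\mu\big(1+4\mu+\sqrt{1+4\mu}\big)\asymp v(\mu).$$

Lagrange inversion shows that $\nu_\mu$ is compound Poisson, with jumps of size $j$ at rate

$$L(j)=\alpha_j(eu)^j/j,\qquad\alpha_j=P(\mathrm{Poisson}(j)<j).$$

Since $\alpha_j\to1/2$, we have $\alpha=\inf_j\alpha_j>0$. Fix $J=\lceil6/\alpha\rceil$. Comparison with geometric and logarithmic series gives $\mu\asymp eu/(1-eu)$ and the following three facts.

- **(F1)** For $N\sim\nu_\mu$ and $|t|\le\pi$, we have $|Ee^{itN}|\le(1+cv(\mu)t^2)^{-\alpha/2}$.
- **(F2)** $\sum_jj^2(j-1)L(j)\lesssim\mu^2(1+\mu)\le v(\mu)^{3/2}$ and $\sum_jj^3(j-1)L(j)\lesssim v(\mu)^2$.
- **(F3)** Multiplying $u$ by $e^\theta$ changes $\mu$ by a bounded factor if $|\theta|\le c/(1+\mu)$. For fixed $\Theta$, the same holds if $|\theta|\le\Theta/s$, $s\ge1$ and $v(\mu)\le\eta s^2$, with $\eta$ small in terms of $\Theta$.

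We also use three local estimates.

- **(F4)** A compound Poisson law with $jL(j)\le C$ satisfies $P(y)\le C/y$, because $yP(y)=\sum_jjL(j)P(y-j)$.
- **(F5)** For $\mu\ge1$ and $0\le y\le M\mu$, we have $\nu_\mu(y)\ge c_M/\mu$. This follows from $w(y)e^{-y}\asymp(1+y)^{-1/2}$ and $B\asymp\sqrt\mu$.
- **(F6)** Sums of independent $\nu_{\mu_d}$ variables satisfy the local central limit theorem uniformly as $(1+\max_d\mu_d)^2/\sum_dv(\mu_d)\to0$. Indeed, (F2) gives convergence of the characteristic functions, and (F1) dominates the inversion integral.

Extend $f$ to the negative integers by making the centered second difference of $-\log f$ equal to one at every $x\le0$. Put $\tau(x)^2=(1+x_+)(1+x_+/V)$.

LEMMA A.1. *Let $X$ have law $\pi(x)\propto f(x)e^{-hx}$, where $h>0$ and $EX\ge0$. With $\tau=\tau(EX)$,*

$$\pi(x)\lesssim\tau^{-1}e^{-c|x-EX|/\tau},$$

*and $\pi(x)\ge c_M/\tau$ whenever $-\tau/2-M\le x-EX\le M\tau$. Moreover, $\operatorname{Var}X\asymp\tau^2$ and $e^h\lesssim V$.*

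*Proof.* Lagrange inversion gives $f(m)=E(1+G/m)^m$ with $G\sim\mathrm{Gamma}(V-1)$. Thus, for real $m>0$,

$$f(m)=\frac{m^{V-1}}{\Gamma(V-1)}\int_0^\infty y^{V-2}e^{-m\ell(y)}dy,\qquad\ell(y)=y-\log(1+y).$$

Take expectations under the normalized integrand, and put $q=E[y^2/(1+y)^2]$. Differentiating the first representation and dropping a variance gives $-(\log f)''\le q/m$. The second gives $-(\log f)''=(V-1)/m^2-\operatorname{Var}\ell$. Integration by parts yields

$$E\frac{y^2}{1+y}=\frac{V-1}m,\qquad mEy^2=V-1+VEy.$$

For a density proportional to $e^{-U}$ with $U''>0$, the Brascamp–Lieb inequality [5] states that $\operatorname{Var}g\le E[g'^2/U'']$. In the variable $\log y$ it gives $\operatorname{Var}\ell\le m^{-1}E[y^2/(2+y)]$, so $-(\log f)''\ge q/(2m)$.

We have $q\le\min(1,V/m)$. Also $Ey^2\lesssim V/m+V^2/m^2$, and Cauchy–Schwarz gives $qEy^2\ge(V-1)^2/m^2$. Hence $q\asymp\min(1,V/m)$. The centered second difference of $-\log f$ is therefore $\asymp\tau(x)^{-2}$ at every integer $x$.

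Let $x_0$ be a mode of $\pi$ and $\tau_0=\tau(x_0)$. Summing the second differences gives $\pi(x)\lesssim\tau_0^{-1}e^{-c|x-x_0|/\tau_0}$, and $\pi\gtrsim1/\tau_0$ on $[x_0,x_0+\tau_0]$. So $|EX-x_0|\lesssim\tau_0$. Since $E\max(-X,0)\lesssim1$, we also get $1+EX\asymp1+(x_0)_+$.

Thus $\tau(x)\asymp_M\tau$ between $x_0$ and the stated window, which proves the bounds on $\pi$ and on the variance. Finally, $x_0\ge-C$ and $f(1)/f(0)=V$, so $e^h\le f(x_0)/f(x_0-1)\lesssim V$. □

LEMMA A.2. *Let $k$ exceed a sufficiently large absolute constant, let $r\ge1$ be an integer, and put $\rho=r/k$ and $v=v(\rho)$. Write $\beta_{k,r}=\nu_\rho(1+\varphi)$. Then $\varphi$ is orthogonal to affine functions in $L^2(\nu_\rho)$, and*

$$\|\varphi\|_2\lesssim1/k,\qquad|\varphi(y)|\lesssim\min\{1,\ (1+(y-\rho)^2/v)/k\}.$$

*Proof.* The law $\beta_{k,r}$ is that of one of $k$ exchangeable variables with sum $r$. It has mean $\rho$, which gives orthogonality.

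With $p_k=\nu_\rho^{*k}$, we have $1+\varphi(y)=p_{k-1}(r-y)/p_k(r)$. Here $p_k(r)\gtrsim(kv)^{-1/2}$. For large $r$ this is (F6), and for bounded $r$ it follows from $p_k(r)\ge\binom kr\nu_\rho(1)^r\nu_\rho(0)^{k-r}$. By (F1) and Fourier inversion, $|\varphi|\lesssim1$ and $|\Delta^2\varphi|\lesssim1/(kv)$.

So $\varphi$ differs from an affine function by $O(q(y)/(kv))$, where

$$q(y)=\tfrac12(y-\lfloor\rho\rfloor)(y-\lfloor\rho\rfloor-1)\le(y-\rho)^2,\qquad\|q\|_2\lesssim v.\tag{3}$$

Orthogonality gives $\|\varphi\|_2\lesssim1/k$. The affine function then also has norm $O(1/k)$, and the pointwise bound follows. □

### B The Law of One Column

We bound the Hessian of $\psi$. The bound must treat differently the few long documents that may dominate a column and the arbitrarily many shorter ones. With $v_d=v(\rho_d)$ and $s=s(\rho)$, define

$$\|x\|_\rho^2=\sum_d\frac{x_d^2}{v_d+s^2}+\frac1{s^2}\Big(\sum_{d:v_d\le s^2}x_d\Big)^2\lesssim\sum_d\frac{x_d^2}{v_d}.$$

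Only boundedly many rows have $v_d\gtrsim s^2$. Adding or removing rows with $v_d\asymp s^2$ in the inner sum therefore gives an equivalent norm.

PROPOSITION B.1. *For every $\rho>0$ and every $x$,*

$$-C\Big(\|x\|_\rho^2+\frac{(\mathbf1\cdot x)^2}{\tau(|\rho|)^2}\Big)\le x^\top\nabla^2\psi(\rho)\,x\le C\|x\|_\rho^2.$$

**Representation by independent variables.** Let $Y$ have law $P_\rho(y)=W(y)(u^*)^y/F(u^*)$. It has mean $\rho$, and we denote its covariance by $\Sigma$.

For $0<h<-\log(e\max_du_d^*)$, take independent variables $X$ with law proportional to $f(x)e^{-hx}$ and $N_d\sim\nu_{\mu_d}$, where $u(\mu_d)=e^hu_d^*$. Put $S=\sum_dN_d$. Then $Y$ has the law of $N$ given $S=X$. The means $EX$ and $ES$ diverge at opposite ends of the range of $h$, so we choose $h$ with $EX=ES$.

Put $\lambda_d=\log(u(\mu_d)/u(\rho_d))$ and $\gamma_d=\gamma(\rho_d)$. Convex duality gives

$$\nabla\psi=h\mathbf1-\lambda,\qquad\nabla^2\psi=\operatorname{diag}(1/\gamma_d)-\Sigma^{-1}.\tag{4}$$

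For now write $s=s(\mu)$, $\tau=\tau(EX)$, $\sigma^2=\tau^2+\sum_dv(\mu_d)$ and $p(j)=P(X-S=j)$. For a small constant $\kappa$, distinguish three cases:

- (I) $\tau\ge\kappa^2\sigma$;
- (II) $\tau<\kappa^2\sigma$ and $\max_d\mu_d\ge\kappa\sigma$;
- (III) neither holds.

LEMMA B.2. *We have $p(j)\gtrsim1/\sigma$ for $0\le j\le\max(1,c\sigma)$. In cases II and III, also $P(S=x)\gtrsim1/\sigma$ for $0\le x-EX\le2\tau$. In case III the constants do not depend on $\kappa$.*

*Proof.* Case III follows from (F6) and Lemma A.1.

In case I call $X$ the *pivot* and put $\omega=\tau/2+100$. In case II the pivot is the $N_d$ of largest mean, and $\omega$ is that mean. In both cases $\omega\ge\max(100,\kappa^2\sigma/2)$. By Lemma A.1 or (F5), the pivot takes each integer value whose deviation from its mean lies in $[-\omega,M\sigma]$ with probability at least $c_{\kappa,M}/\sigma$.

The event $X-S=j$ prescribes this deviation to be $U\pm j$. Here $U$ is a centered signed sum of the other variables, with variance $O(\sigma^2)$. The inequalities of Cantelli and Chebyshev give

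$$P(-\omega/2\le U\le M\sigma)\ge c_\kappa\tag{5}$$

for large $M$. This proves the first claim. Fixing $X=x$ in the same argument proves the second. □

**Smoothness.** Fix $\Theta\ge1$ and then a sufficiently small $\eta$. Call row $d$ *large* if $v(\mu_d)>\eta s^2$. There are at most $J+1/\eta$ large rows.

Jump rates increase with $\mu$. Each large $N_d$ is therefore the sum of $N_d^\circ\sim\nu_{\mu^\circ}$, where $v(\mu^\circ)=\eta s^2$, and an independent compound Poisson remainder. For the other rows put $N_d^\circ=N_d$. Define

$$S^\circ=\sum_dN_d^\circ,\qquad\mathcal E(x)=s^{-1}e^{-|x-ES^\circ|/s}.$$

Let $H$ consist of the large rows, together with those of the $J$ largest rows that have $v(\mu_d)\ge1$. Let $A$ be its complement.

LEMMA B.3. *(a) For $0\le i\le4$, we have $|\Delta^iP(S^\circ=x)|\lesssim s^{-i}\mathcal E(x)$.*

*(b) Suppose that functions $g_d$, $d\in A$, satisfy*

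$$\big|E[(g_d(N_d)-1)e^{\zeta(N_d-\mu_d)}]\big|\le\delta\min\{1,\ v(\mu_d)(|\zeta|+1/s)^2\}\tag{6}$$

*for $|\operatorname{Re}\zeta|\le(\Theta+1)/s$ and $|\operatorname{Im}\zeta|\le\pi$, with $\delta$ sufficiently small. Put $g=\prod_Ag_d(N_d)$. Then, for $|b|\le\Theta$,*

$$|E[g-1;S^\circ=x]|\lesssim\delta\mathcal E(x),\qquad\big|E[ge^{b\sum_A(N_d-\mu_d)/s};S^\circ=x]\big|\lesssim\mathcal E(x).$$

*(c) If $S'\ge0$ is integer-valued, independent of $X$, and satisfies $P(S'=y)\lesssim1/y$, then*

$$E\big[e^{c|X-EX|/\tau}\mathcal E(X-S'-j)\big]\lesssim e^{|j|/s}/\sigma.$$

*Proof.* For (a) and (b), multiply by $e^{\pm(x-ES^\circ)/s}$ and use Fourier inversion. The transform is a product over rows. Put $v_d^\circ=\min(v(\mu_d),\eta s^2)$.

By (F1) and (F3), an unweighted factor at frequency $t$ has modulus at most $e^{Cv_d^\circ/s^2}(1+cv_d^\circ t^2)^{-\alpha/2}$. By (6), every factor, weighted or not, has modulus at most

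$$\exp\{Cv_d^\circ/s^2-c\min(1,v_d^\circ t^2)\}.$$

Let $a$ be the maximum of one and the $J$th largest $v(\mu_d)$, with $a=1$ if $D<J$. The rows of rank at least $J$ contribute $O(e^{-cs^2\min(t^2,1/a)})$. If $a>1$, the $J$ largest rows are unweighted and contribute a further $O((1+at^2)^{-3})$. Omitting one row from the former bound changes only its constant. Hence the product is $O((1+s|t|)^{-6})$, also after deleting one factor from $A$.

Each difference in (a) multiplies the transform by $O((1+s|t|)/s)$. Telescoping over $A$ in the first bound of (b) produces a factor $O(\delta(1+s|t|)^2)$. Integration proves (a) and (b).

For (c) it suffices to take $j=0$. Summing over $X$ leaves

$$O\big((s+\tau)^{-1}e^{-c|S'-m'|/(s+\tau)}\big),\qquad m'=ES-ES^\circ.$$

This suffices if $\sigma\le C(s+\tau)$. Otherwise some large row has mean $\gtrsim\sigma$, so $m'\gtrsim\sigma$. The values $S'\ge m'/2$ then contribute $O(1/\sigma)$ by hypothesis. The others contribute $O((s+\tau)^{-1}e^{-c\sigma/(s+\tau)})=O(1/\sigma)$. □

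**Means.** Put $R(j)=p(j)/p(0)$. Apply Lemmas B.2 and B.3 with fixed absolute $\kappa,\Theta,\eta$, taking $S'=S-S^\circ$ and using (F4). We obtain

$$p(0)\asymp1/\sigma,\qquad|\Delta^iR(j)|\lesssim s^{-i}e^{j/s}\quad(i\le4,\ j\ge0),\qquad|\log R(1)|\lesssim1/s.\tag{7}$$

Weighting a row $d\in H$ by $e^{cN_d/(1+\mu_d)}$ multiplies the total mass by $O(1)$ and increases the jump rates. The extra jumps can be put into $S'$, which still satisfies (F4). Therefore

$$E_\rho\exp\Big\{c\frac{\big||Y|-EX\big|}\tau+c\sum_{d\in H}\frac{Y_d}{1+\mu_d}\Big\}\lesssim1.\tag{8}$$

Let $L_d$ be the jump rates of $N_d$. The Mecke identity $E[N_dG(N)]=\sum_jjL_d(j)EG(N+j\mathbf e_d)$ gives $\rho_d=\sum_jjL_d(j)R(j)$. Lemma B.2 implies $\rho_d\gtrsim\mu_d$. The reverse bound follows from (8) for large rows, and from (7) and (F3) for the others. Hence

$$\rho_d\asymp\mu_d,\qquad s(\rho)\asymp s,\qquad\tau(|\rho|)\asymp\tau,\qquad\big||\rho|-EX\big|\lesssim\tau.\tag{9}$$

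With $1<e^h\lesssim V$, this gives the box for $u^*$ used in Section 3.2.

Put $\hat R(j)=R(j)/R(1)^j$ and $\hat L_d(j)=L_d(j)R(1)^j$. Then $\hat R(0)=\hat R(1)=1$ and $|\Delta^i\hat R(j)|\lesssim s^{-i}e^{Cj/s}$. Decrease $\eta$ to an absolute $\eta_1$ for which (F3) covers these tilts, and let $A_1$ be the set of rows that are not large.

For $d\in A_1$, the rates $\hat L_d$ are those of some $\nu_{\hat\rho_d}$. Since $|\hat R(j)-1|\lesssim j(j-1)e^{Cj/s}/s^2$, (F2) gives

$$|\rho_d-\hat\rho_d|\lesssim\frac{v_d^{3/2}}{s^2},\qquad|\gamma(\hat\rho_d)-\gamma_d|+\Big|\sum_jj^2\hat L_d(j)\hat R(j)-\gamma_d\Big|\lesssim\frac{v_d^2}{s^2}.\tag{10}$$

As $d\log u/d\mu=1/\gamma(\mu)$, we have $\lambda_d=-\log R(1)+O(\sqrt{v_d}/s^2)$ on $A_1$. On the large rows, $|\lambda_d|\lesssim v_d^{-1/2}$ by (9). Thus

$$|\lambda_d|\lesssim1/s\quad(d\in A_1),\qquad|\lambda\cdot x|\lesssim\|x\|_\rho.\tag{11}$$

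**Covariances.** Write $\gamma a$ for the vector $(\gamma_da_d)_d$.

LEMMA B.4. *For all vectors $a,b$,*

$$\Big|a^\top\Sigma b-\sum_d\gamma_da_db_d\Big|\lesssim\|\gamma a\|_\rho\|\gamma b\|_\rho,\qquad|a^\top\Sigma\mathbf1|\lesssim\tau\|\gamma a\|_\rho.$$

*Proof.* Suppose that $G(0)=0$ and $|\Delta^iG(j)|\le s^{-i}e^{Cj/s}$ for $i=1,2$. Then $G(j)=jG(1)+O(j(j-1)e^{Cj/s}/s^2)$. By (F2), (10) and Cauchy–Schwarz,

$$\Big|\sum_{d\in A_1}a_d\sum_jj\hat L_d(j)G(j)\Big|\lesssim\frac{|\sum_{A_1}\gamma_da_d|}s+\frac{\sum_{A_1}|a_d|v_d^{3/2}}{s^2}\lesssim\|\gamma a\|_\rho.\tag{12}$$

For $d,d'\in A_1$, two applications of the Mecke identity give

$$\Sigma_{dd'}=\mathbf1\{d=d'\}\sum_jj^2\hat L_d(j)\hat R(j)+\sum_{j,j'}jj'\hat L_d(j)\hat L_{d'}(j')\big[\hat R(j+j')-\hat R(j)\hat R(j')\big].$$

The first term is controlled by (10). The bracket vanishes when either argument is zero, so (12) applies in each argument, using differences of $\hat R$ up to order four.

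Next let $\xi$ be $(X-|\rho|)/\tau$, or $(N_l-\rho_l)/\sqrt{v_l}$ for a large row $l$. For $d\in A_1$, its covariance with $N_d$ given $S=X$ is $\sum_jj\hat L_d(j)G(j)$, where

$$G(j)=R(1)^{-j}E[\xi;X-S=j]/p(0),\qquad G(0)=0.$$

Lemma B.3(a,c) bounds the differences of $G$ as (12) requires, up to a constant. For $N_l$, first use the Mecke identity. It replaces the weight $N_l$ by $\mu_l$ and adds to $S'$ an independent variable with probabilities $jL_l(j)/\mu_l\lesssim1/j$.

The remaining covariances involve only large rows and $|Y|$, and are bounded by (8). □

LEMMA B.5. *We have $a^\top\Sigma a\gtrsim\min_{a_0}\{\sum_dv_d(a_d-a_0)^2+\tau^2a_0^2\}$.*

*Proof.* Use cases I–III again, now with $\kappa$ small relative to the constants in Lemma B.4. In cases II and III, Lemmas A.1 and B.2 and (7) give $P_\rho(|Y|=x)\gtrsim1/\tau$ on $[EX,EX+2\tau]$. Hence $\operatorname{Var}|Y|\gtrsim\tau^2$.

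In case III write $a=b+a_0\mathbf1$ with $\sum_d\gamma_db_d=0$. Every $v_d$ is $O(\kappa^2s^2)$, so $\|\gamma b\|_\rho^2\lesssim\kappa^2\sum_d\gamma_db_d^2$. Expanding $a^\top\Sigma a$ and applying Lemma B.4 proves the claim.

In case I take $a_0=0$. In case II let $a_0$ be the coefficient of the pivot. On $S=X$ we have

$$a\cdot N=G:=\sum_d(a_d-a_0)N_d+a_0X,$$

and $G$ does not involve the pivot. Given $S=X$, the other variables have density $\gtrsim1$, relative to their original law, on $\{-\omega\le U\le M\sigma+\omega\}$.

Mark each of their jumps of size at most $j_0=\max(1,\kappa'\sigma)$ independently with probability $\kappa'$. Let $(G_1,U_1)$ be the centered contribution of the marked jumps to $(G,U)$, and let $(G_2,U_2)$ be an independent copy. Then

$$\operatorname{Var}G_1\ge c_{\kappa'}\sum_dv_d(a_d-a_0)^2,\qquad\operatorname{Var}U_1\lesssim\kappa'\sigma^2.$$

The formula for fourth moments in terms of cumulants gives

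$$E[(G_1-G_2)^2U_1^2]\le(4\operatorname{Var}U_1+j_0^2)\operatorname{Var}G_1.$$

For small $\kappa'$, Markov's inequality therefore yields

$$E[(G_1-G_2)^2;\ |U_1|,|U_2|\le\omega/2]\ge\operatorname{Var}G_1.$$

The unmarked part of $U$ is independent of these variables and satisfies (5). Combine it with each of the two marked copies. On the events just described, both configurations lie where the density is bounded below, and their values of $G$ differ by $G_1-G_2$. Thus $E_\rho(a\cdot Y-z)^2\gtrsim\operatorname{Var}G_1$ for every real $z$.

This finishes case I. In case II, Lemma B.4 supplies the remaining term:

$$\tau^2a_0^2\lesssim\operatorname{Var}(a\cdot Y)+\operatorname{Var}((a-a_0\mathbf1)\cdot Y)\lesssim\operatorname{Var}(a\cdot Y).\qquad\square$$

*Proof of Proposition B.1.* By Lemma B.5 and duality,

$$z^\top\Sigma^{-1}z\lesssim\sum_dz_d^2/v_d+(\mathbf1\cdot z)^2/\tau^2.\tag{13}$$

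This also gives the Hessian bound used in Section 3.2.

Put $a_d=x_d/\gamma_d$ and $z=x-\Sigma a$. Lemma B.4 gives $\sum_dz_d^2/v_d\lesssim\|x\|_\rho^2$ and $|\mathbf1\cdot z|\lesssim|\mathbf1\cdot x|+\tau\|x\|_\rho$. It also gives

$$x^\top\Sigma^{-1}x=2a\cdot x-a^\top\Sigma a+z^\top\Sigma^{-1}z=\sum_d\frac{x_d^2}{\gamma_d}+O(\|x\|_\rho^2)+z^\top\Sigma^{-1}z.$$

The last term is nonnegative and bounded by (13). Now use (4). □

### C Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Delete the empty rows; the case $r=0$ is trivial. Let $\rho=r/k$, and let $\varphi_d$ be as in Lemma A.2. Put

$$x=-\frac{y-\rho}{k-1},\qquad\Phi(y)=(k-1)\big[\psi(\rho+x)-\psi(\rho)-\nabla\psi(\rho)\cdot x\big].$$

Substituting the definitions gives

$$\frac{W(y)\hat Z_{k-1}(r-y)}{\hat Z_k(r)}=P_\rho(y)e^{\Phi(y)}\prod_d(1+\varphi_d(y_d)),\qquad Q_{k,r}\propto P_\rho\prod_d(1+\varphi_d).$$

It therefore suffices to show that

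$$E_\rho\prod_d(1+\varphi_d)\quad\text{and}\quad E_\rho\Big[\mathbf1_{\mathcal N}e^{j\Phi}\prod_d(1+\varphi_d)\Big]\quad(j=1,2)\tag{14}$$

all equal $1+O(1/k)$.

*Step 1: the remainder $\Phi$.* Let $y$ be admissible and put $\rho^a=\rho+ax$ for $0\le a<1$. Then $\rho-y/k\le\rho^a\le2\rho$, so $v_d\le2v(\rho_d^a)+2v(y_d/k)$. With $s=s(\rho)$, this implies

$$\min(v_d,s^2)\le2v(\rho_d^a)+4s^2\frac{v(y_d/k)}{v_d+s^2}.$$

Sum over all but the $J-1$ largest rows of $\rho^a$. We get $s^2-1\le2(s(\rho^a)^2-1)+4c_0s^2$. For $c_0\le1/8$ it follows that $s(\rho^a)\asymp s$ and $\|\cdot\|_{\rho^a}\asymp\|\cdot\|_\rho$, with absolute constants.

Each infimum defining $\psi$ is finite, concave and upper semicontinuous, hence continuous along the closed segment. Proposition B.1 therefore gives $\Phi\le C\|y-\rho\|_\rho^2/k$.

We also need a bound of linear growth. By (4),

$$\Phi=(k-1)\int_0^1\big[(h_a-h_0)\,\mathbf1\cdot x-(\lambda^a-\lambda^0)\cdot x\big]da.$$

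The second term contributes $O(\|y-\rho\|_\rho)$ by (11). The first is positive only if $EX$ and $|\rho^a|$ have moved in opposite directions. By (9), both movements are then $O(\tau)$. Since $dEX/dh=-\operatorname{Var}X$, this forces $|h_a-h_0|\lesssim1/\tau$ and $a|\mathbf1\cdot x|\lesssim\tau$. The positive part of the first term therefore has bounded integral. Hence

$$\Phi\le C\min\{\|y-\rho\|_\rho^2/k,\ \|y-\rho\|_\rho+k\}\quad\text{on }\mathcal N,\tag{15}$$

with $C$ independent of $c_0$.

Put $\xi=(|y|-|\rho|)/\tau$. Since $v(y_d/k)\le2y_d^2/k$, every $y\le r$ with $\|y-\rho\|_\rho^2+\xi^2\le ck$ is admissible, for small $c=c(c_0)$ and large $k$. For such $y$ we also have $\tau(|\rho^a|)\asymp\tau$. Proposition B.1 thus gives, for all $y\le r$,

$$\mathbf1_{\mathcal N}e^{j\Phi}\ge1-C(\|y-\rho\|_\rho^2+\xi^2)/k,\tag{16}$$

because the right side is negative for the other $y$ when $C$ is large.

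*Step 2: choice of constants.* Take $H$ and $A$ as in Lemma B.3, with $\eta\le\eta_1$ still to be chosen. Put

$$I=\sum_A\frac{(y_d-\rho_d)^2}{s^2},\qquad U=\sum_A\frac{y_d-\rho_d}s,$$

$$\Xi^2=\sum_H\frac{(y_d-\rho_d)^2}{v_d+s^2},\qquad\Lambda=\sum_H\frac{|y_d-\rho_d|}{\sqrt{v_d}}.$$

Then $\Xi\le\Lambda$ and $\|y-\rho\|_\rho\le\sqrt I+|U|+C_\eta\Xi$. Use the first bound in (15) when $|U|\le k$, and the second otherwise. On $\mathcal N$ this gives

$$2\Phi\le\theta I/k+\theta\min(U^2/k,|U|)+C_\eta\Xi^2/k,\tag{17}$$

where $\theta$ is absolute and independent of $\eta$. Also $\Xi^2\le c_0k^2+J$ on $\mathcal N$.

We now choose, in this order, $\Theta$ large in terms of $\theta$, then $\eta$ small, then $c_0$ small, and finally $k_0$ large.

*Step 3: the rows in $A$.* For $\theta'\in\{0,\theta\}$, put

$$g_d(y_d)=(1+\varphi_d(y_d))\exp\{\theta'(y_d-\rho_d)^2/(ks^2)\}.$$

We verify (6) with $\delta=O(1/k)$. By (11), passing from $\nu_{\mu_d}$ to $\nu_{\rho_d}$ replaces $\zeta$ by $\zeta'=\zeta+\lambda_d=\zeta+O(1/s)$ and costs a bounded factor. In $L^2(\nu_{\rho_d})$, the function $e^{\zeta'(y_d-\rho_d)}$ has bounded norm. By (3) and (F3), its distance from the affine functions is $O(v_d|\zeta'|^2)$. Lemma A.2 and Cauchy–Schwarz give (6) for $\theta'=0$.

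The factor $1+\varphi_d$ is bounded and vanishes for $y_d>r_d$. For $y_d\le r_d$ we have $|y_d-\rho_d|\le k\rho_d\le ks$. The additional term for $\theta'=\theta$ is therefore

$$O\big((y_d-\rho_d)^2e^{\theta|y_d-\rho_d|/s}/(ks^2)\big).$$

By (F3) it contributes $O(v_d/(ks^2))$ to (6), as required.

Apply Lemma B.3(b,c), tilting the rows of $H$ as in (8). Note that $\sum_A|\rho_d-\mu_d|\lesssim s$ by (11), and that $v_d\gtrsim_\eta1$ on $H$. With $\Psi=\exp\{(\theta+1)|U|+c_\eta\Lambda+c|\xi|\}$, we obtain

$$E_\rho\prod_Ag_d=1+O(1/k),\qquad E_\rho\Big[\Psi\prod_Ag_d\Big]=O(1).\tag{18}$$

Subtracting the two instances of the first estimate also gives $E_\rho[I\prod_A(1+\varphi_d)]=O(1)$.

*Step 4: conclusion.* By Lemma A.2, $\prod_H(1+\varphi_d)=1+O((1+\Lambda^2)/k)$. With (18), this proves the claim for the first quantity in (14).

By the choice of $c_0$ and $k_0$, the last term of (17) is at most $c_\eta\Lambda/2$ on $\mathcal N$. Using $e^a-1\le ae^a$, we get

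$$\mathbf1_{\mathcal N}e^{j\Phi}\prod_H(1+\varphi_d)\le e^{\theta I/k}(1+C\Psi/k).$$

Multiplying by $\prod_A(1+\varphi_d)$ and applying (18) gives the upper bounds in (14). The lower bounds follow from (16), because (18) and the bound on $I$ control the weighted mean of $\|y-\rho\|_\rho^2+\xi^2$. □

*Proof of Lemma 3.2.* Assume $r\ne0$. Put $\rho=r/k$ and $m=|\rho|$, and interpolate $\log f$ linearly between the integers.

By concavity there is an $h'$ with $f(x)\le f(m)e^{h'(x-m)}$ for all $x$. Taking $u_d=u(\rho_d)e^{-h'}$ gives $\psi(\rho)\le\log f(m)$. Conversely,

$$F(u^*)=p(0)\Big(\sum_xf(x)e^{-hx}\Big)\prod_dB(e^hu_d^*)$$

gives $\psi(\rho)\ge\log f(m)+\log p(0)$. By (7) and (9), $\psi(\rho)=\log f(m)+O(\log(2+|r|))$.

The ratio $Z_k(r)/\prod_db_k(r_d)$ is the mean of $\prod_jf(|y^j|)$ when the rows are drawn independently with weights $\prod_jw(y_d^j)$. This product is at most $f(m)^k$, with equality when the column totals differ by at most one. It suffices to show, for $2\le k\le k_0$, that one column has total $\lfloor m\rfloor$ with probability at least $(2+|r|)^{-C}$. The same statement then applies to the remaining table.

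Let $r_1$ be the largest row sum, and let $S'$ be the column total over the other rows. Since $S'-ES'\in\mathbb Z/k$ and $|S'-ES'|\le|r|$, each of the events $S'\le ES'$ and $S'\ge ES'$ has probability at least $1/(k|r|+1)$.

Take two independent columns, and change the first into the second one entry at a time. Every intermediate column has the original law, and each step changes $S'$ by at most $r_1$. If the first column has $S'\le ES'$ and the second has $S'\ge ES'$, then some column in the sequence has $S'\in[\lfloor m\rfloor-r_1,\lfloor m\rfloor]$. By a union bound, this last event has probability at least $D^{-1}(k|r|+1)^{-2}$ for a single column.

Finally, $w(y)e^{-y}\asymp(1+y)^{-1/2}$ shows that row 1 takes the required complementary value with probability at least $(2+r_1)^{-C}$. □
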